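\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathbb{MSE}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cw}{\widehat{\rho}^{\,\rm CWLS}}
\newcommand{\crw}{\widehat{\rho}^{\,\rm CRWLS}}
\newcommand{\est}{\widetilde{\rho}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\begin{document}

\title{\bf Limits of Regularization for Quantum Tomography\\ in the Mean-Square Error Matrix Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
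\maketitle

\begin{abstract}
Mu, Qi, Petersen and Shi proved that a suitable $\ell_2$ penalty lowers the whole mean-square error (MSE) matrix of weighted least squares tomography. The weights in their theorem depend on the unknown state. We ask how much of such an improvement an arbitrary estimator can deliver, for non-adaptive, informationally complete measurements. If the noise is Gaussian with a fixed, known covariance, the best uniform improvement is, in the large-sample limit, exactly $\pi^2$ times that of the penalty. For actual counts from rank-one measurements there is none: a conservation law on Bloch spheres shows that, at any sample size, no function of the data has a strictly smaller MSE matrix at all pure states. If we consider only states whose outcome probabilities are at least $\varepsilon$, then $M$ rank-one effects in general position in dimension $d$ allow a uniform saving of at most $(4+o(1))M/((d-1)\log(1/\varepsilon))$ copies as $\varepsilon\to0$. Minimal schemes with settings of equal size attain this bound for large samples. We also find the exact large-sample improvement for Pauli observables with imperfect visibility, and a qutrit measurement with rank-two effects which shows that the rank-one assumption is needed.
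\end{abstract}

\section{Introduction}

A reconstructed quantum state is used to predict expectation values, and often the observables are chosen after the experiment. The MSE matrix records the errors of all these predictions. An estimator with a smaller MSE matrix at every state is preferable whatever the state and the observable turn out to be. Whether one should accept bias in return for a smaller error has been debated in tomography \citep{Schwemmer,Shang}, and an improvement of this kind would be the strongest argument for doing so.

Linear regression provides the benchmark \citep{Qi}. With inverse-variance weights and the trace constraint it gives the constrained weighted least squares (CWLS) estimate, whose MSE matrix is the inverse Fisher information \citep{Zhu}. \citet[Theorem~3]{Mu} showed that adding an $\ell_2$ penalty with gain $0<\gamma<2/(\tr\rho^2-1/d)$ makes this matrix strictly smaller, in analogy with the theorem of \citet{Theobald} on ridge regression. A single gain works for all states. The weights, however, involve the true outcome probabilities. Replacing them by frequencies from $n$ copies changes the estimate by $O_p(1/n)$, which is also the size of the change made by the penalty. This leaves two questions. How much larger can the improvement be when the weights are known? How much of it remains when they are not?

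The closest answers concern scalar losses or other parameter sets. The information inequality method of \citet{HL51} proves admissibility in one-parameter families. Observed frequencies are admissible when the parameter ranges over the whole simplex \citep{Johnson,Olkin}, but quantum states fill only part of it. \citet{Levit} and \citet{Bickel} found the best second-order improvement for a bounded normal mean under scalar loss, where the constant for an interval is $\pi^2$. \citet{Eldar} optimized affine biases for the trace of the MSE matrix, and \citet{Matsuda} studied a matrix loss for an unrestricted normal mean matrix. Ridge and James--Stein methods remain in use in quantum estimation \citep{ZLK,Rhodes}. To our knowledge, neither question has been answered in the matrix order.

We allow every estimator, linear or not, and prove the following results for non-adaptive, informationally complete measurements.
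\begin{itemize}
\item For Gaussian noise with a fixed, known covariance, the $\ell_2$ penalty is asymptotically the best affine way to obtain a uniform improvement of the shape that it produces. Nonlinear estimators do better by a factor that tends to exactly $\pi^2$, in every dimension and for every design.
\item For counts from rank-one effects, gains and losses relative to CWLS obey an integral identity. It excludes strict improvement at all states, for every sample size. If no two effects are proportional, the only estimator that is never worse than CWLS is linear inversion in a minimal scheme.
\item For rank-one effects and states with all outcome probabilities at least $\varepsilon$, the possible improvement vanishes at least as fast as $1/\log(1/\varepsilon)$. We find the exact leading constant for large samples when the scheme is minimal, in general position, and has settings of equal size.
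\item For Pauli observables with visibility below one, we give the best large-sample uniform improvement in closed form for any number of qubits.
\end{itemize}

Section~\ref{sec:problem} sets up the models and reduces the problem to a differential inequality. Sections~\ref{sec:known} and~\ref{sec:unknown} treat known and unknown weights. Section~\ref{sec:examples} gives examples and Section~\ref{sec:concl} concludes. The proofs are in Appendix~A and use two lemmas from Appendix~B.

\section{Problem Definition and Preliminaries}\label{sec:problem}

\subsection{The Measurement Model}

Let $\D$ be the set of $d\times d$ density matrices, $d\ge2$. Let $\mathcal L_0$ be the space of traceless Hermitian matrices, with $\ip XY=\tr(XY)$ and the corresponding norm. We write $\rho=I/d+\alpha$, denote the derivative in the direction $X\in\mathcal L_0$ by $\partial_X$, and let $X\otimes Y$ be the map $Z\mapsto\ip YZX$.

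A \emph{scheme} consists of $S$ positive operator-valued measures (POVMs), called settings. Each is measured on $n$ copies of $\rho$. List the nonzero effects of all settings as $E_1,\dots,E_M$, and put
\[
p_m=\tr(E_m\rho),\qquad A_m=E_m-\tr(E_m)I/d .
\]
The $A_m$ sum to zero within each setting. A \emph{record} is a possible vector of observed frequencies $(\widehat p_m)$. We assume throughout that the $A_m$ span $\mathcal L_0$. Then $M-S\ge d^2-1$, and the scheme is \emph{minimal} if equality holds. Define
\[
\D_+=\{\rho\in\D:\ p_m>0\text{ for all }m\},\qquad
\D_\varepsilon=\{\rho\in\D:\ p_m\ge\varepsilon\text{ for all }m\}.
\]
On $\D_+$ the score is $\ell=n\sum_m\widehat p_mA_m/p_m$. It has mean zero and covariance
\[
J=nF,\qquad F=F(\rho)=\sum_m\frac{A_m\otimes A_m}{p_m}.
\]
The map $\eta(\rho)=\sum_mA_m\log p_m$ satisfies $\partial_X\eta=FX$. We call this the \emph{count model}.

An \emph{estimator} $\est$ is any function of the observations with values in the Hermitian matrices of trace one. It need not be positive. Its MSE matrix is
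\[
\MSE(\est)=\E\big[(\est-\rho)\otimes(\est-\rho)\big],
\]
an operator on $\mathcal L_0$. Thus $\ip O{\MSE(\est)O}$ is the mean-square error in predicting the observable $O$. Operators are compared in the positive semidefinite order.

\subsection{Weighted and Regularized Regression}

The constrained regularized weighted least squares (CRWLS) estimate is
\begin{equation}\label{crwls}
\crw=\argmin_{\sigma=\sigma^\dagger,\ \tr\sigma=1}\ \sum_m\frac n{p_m}\big(\widehat p_m-\tr(E_m\sigma)\big)^2+\gamma\tr\sigma^2
=\rho+(J+\gamma)^{-1}(\ell-\gamma\alpha).
\end{equation}
For a binary setting the two weights add up to $n/(p_m-p_m^2)$, the weight used by \citet{Mu}. At $\gamma=0$ we obtain $\cw=\rho+J^{-1}\ell$, whose MSE matrix is $J^{-1}$. Since the weights depend on $\rho$, these estimates are in general not estimators. In a minimal scheme, however, $\cw$ solves $\tr(E_m\sigma)=\widehat p_m$ for all $m$. It is then the linear inversion estimator.

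We also consider the \emph{Gaussian model}, in which the weights really are known. Here $\widehat p=p+e$, and $e$ is centred Gaussian with a known nonsingular covariance that is proportional to $1/n$ and does not depend on $\rho$. Its inverse serves as the weight matrix. Then $F>0$ is constant, $\cw$ is an estimator, and the last expression in \eqref{crwls} holds on all of $\D$, with $\ell$ the Gaussian score. In this model we put $\eta=F\alpha$.

\subsection{Uniform Margins}

Let $G=G(\rho)$ be positive definite and continuous. We say that $\est$ has \emph{margin $\kappa$ of shape $G$} on a set $\K$ of states if
\begin{equation}\label{margin}
\MSE(\est)\le J^{-1}-\frac{\kappa}{n^2}\,G\qquad\text{for all }\rho\in\K .
\end{equation}
In the count model we require $\K\subseteq\D_+$. Let $\kappa_n(\K,G)$ be the supremum of the margins of all estimators.

Three shapes will appear. The first is $G=F^{-2}$, which is the shape produced by the penalty. Indeed, with $B=J(J+\gamma)^{-1}$, formula \eqref{crwls} gives
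\begin{equation}\label{ridge}
J\big(J^{-1}-\MSE(\crw)\big)J=\gamma B(1+B)-\gamma^2B\alpha\otimes B\alpha
=2\gamma-\gamma^2\alpha\otimes\alpha+O(1/n).
\end{equation}
The maximum of $\|\alpha\|^2$ is $1-1/d$. The margin of CRWLS therefore tends to $2\gamma-\gamma^2(1-1/d)$. Its largest value is $d/(d-1)$, attained at $\gamma=d/(d-1)$.

The second shape is $G=F^{-1}$. For $\kappa\ge0$, \eqref{margin} then implies $\MSE(\est)\le F^{-1}/(n+\kappa)$. We say that $\est$ \emph{saves $S\kappa$ copies}, a matrix version of the deficiency of \citet{HL70}. The third shape is $G=\mathrm{Id}$, which asks for the same gain for every observable of unit norm.

The next proposition is a matrix form of the method of \citet{HL51}, together with the usual second-order converse. It concerns the following inequality for a smooth $\mathcal L_0$-valued function $g$ defined near $\K$:
\begin{equation}\label{riccati}
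2\ip{FX}{\partial_Xg}+\ip{FX}{g}^2\le-\kappa\ip{FX}{GFX}\qquad\text{for all }\rho\in\K,\ X\in\mathcal L_0 .
\end{equation}

\begin{prop}\label{prop:riccati}
\begin{enumerate}
\item[(i)] In either model, if an estimator with bias $b=\E\est-\rho$ satisfies \eqref{margin}, then $g=nb$ satisfies \eqref{riccati}.
\item[(ii)] Consider the Gaussian model or a minimal scheme, and let $\K$ be compact. Let $g$ satisfy \eqref{riccati}, and modify it away from $\K$ so that it is globally defined with bounded first and second derivatives. Then $\cw+g(\cw)/n$ has margin $\kappa-O(n^{-1/2})$.
\end{enumerate}
In the setting of (ii), $\kappa_n(\K,G)$ therefore converges to the supremum of those $\kappa$ for which \eqref{riccati} has a solution.
\end{prop}

\section{Regression with Known Weights}\label{sec:known}

With known weights, the best margin is determined by the radius of the state space.

\begin{thm}\label{thm:gauss}
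Consider the Gaussian model and a constant shape $G$. Let $R$ be the radius of the smallest ball containing $\D$ in the norm $X\mapsto\|G^{1/2}FX\|$. Then
\[
\kappa_n(\D,G)\le\frac{\pi^2}{R^2}\quad\text{for all }n,\qquad\lim_{n\to\infty}\kappa_n(\D,G)=\frac{\pi^2}{R^2}.
\]
For affine estimators, both statements hold with $1$ in place of $\pi^2$. In particular, for $G=F^{-2}$ the limit is $\pi^2d/(d-1)$, and CRWLS with $\gamma=d/(d-1)$ attains the affine limit $d/(d-1)$.
\end{thm}

\begin{rem}
For $G=F^{-2}$ and $0<\kappa<\pi^2d/(d-1)$, put $\widehat\alpha=\cw-I/d$. When $\cw$ is near $\D$, the estimator constructed in the proof is
\[
\est=\cw-\sqrt\kappa\,\tan\Big(\frac{\sqrt\kappa\,\|\widehat\alpha\|}2\Big)\frac{J^{-1}\widehat\alpha}{\|\widehat\alpha\|}.
\]
This is the first-order effect of replacing the penalty $\gamma\|\alpha\|^2$ by $-4\log\cos(\sqrt\kappa\|\alpha\|/2)$. Under scalar quadratic loss, the constant for a ball involves a Bessel zero and grows with the dimension \citep{Bickel}. In the matrix order the one-dimensional constant persists.
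\end{rem}

\section{Regression with Unknown Weights}\label{sec:unknown}

From now on we work in the count model.

\subsection{A Conservation Law}

Suppose that every effect has rank one, $E_m=|\phi_m\rangle\langle\phi_m|$. This covers all measurements in orthonormal bases and all symmetric informationally complete POVMs.

Choose orthonormal vectors $\psi_0,\psi_1$ with $\langle\phi_m|\psi_1\rangle\ne0$ for all $m$. For $z\in\mathbb C$, let $\rho(z)$ be the pure state along $\psi_0+z\psi_1$. These states fill a Bloch sphere except for one point, and $p_m$ vanishes at a single point $z_m$. Let $\partial_1,\partial_2$ be the derivatives in the real and imaginary parts of $z$. Away from the $z_m$, define the observables $O_j=J\,\partial_j\rho$. Finally, let $r_m=\tr(E_m\est)-\widehat p_m$ be the residuals of an estimator.

\begin{thm}\label{thm:law}
Suppose that all effects have rank one. For every $n\ge1$ and every estimator,
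\begin{equation}\label{law}
\int_{\mathbb C}\sum_{j=1}^2\big\langle O_j,(\MSE(\est)-J^{-1})O_j\big\rangle\,dA
=4n^2\int_{\mathbb C}\E\,\Big|\sum_{m=1}^M\frac{r_m}{z-z_m}\Big|^2dA\ \in[0,\infty],
\end{equation}
where $dA$ is planar area and both integrands are evaluated at the state $\rho(z)$. Consequently:
\begin{enumerate}
\item[(i)] No estimator satisfies $\MSE(\est)<J^{-1}$ at all pure states in $\D_+$.
\item[(ii)] Suppose that no two effects are proportional. If $\MSE(\est)\le J^{-1}$ at all pure states in $\D_+$, or at all states of full rank, then the scheme is minimal and $\est$ is linear inversion.
\end{enumerate}
\end{thm}

\begin{rem}
Theorem~3 of \citet{Mu} holds with the true weights. Part (i) shows that, for rank-one schemes, no rule for estimating the weights, tuning the gain or changing the penalty can reproduce its conclusion. As with Bode's sensitivity integral, a gain on one part of the sphere is paid for on another. This remains so even if the state is known to be pure and to lie on that sphere.
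\end{rem}

\begin{rem}
Linear inversion in a minimal scheme is not always positive, since otherwise $\D$ would be a polytope. Under the assumptions of (ii), every estimator with values in $\D$ is therefore worse than CWLS for some full-rank state and some observable. This includes maximum likelihood, Bayesian means and projected least squares. The statement concerns the matrix order only: projection onto $\D$ does reduce the trace of the MSE matrix.
\end{rem}

\subsection{Probabilities Bounded Away from Zero}

One may try to avoid Theorem~\ref{thm:law} by asking for an improvement only on $\D_\varepsilon$, where the weights can be estimated uniformly well. The next theorem shows how much this recovers. We say that a rank-one scheme is in \emph{general position} if any $d$ of the vectors $\phi_m$ are linearly independent.

\begin{thm}\label{thm:log}
Fix a scheme with rank-one effects and put $L=\log(1/\varepsilon)$. The following hold as $\varepsilon\to0$, with constants that depend only on the scheme.
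\begin{enumerate}
\item[(i)] For all $n$, both $S\kappa_n(\D_\varepsilon,F^{-1})$ and $\kappa_n(\D_\varepsilon,F^{-2})$ are at most $4M/L+O(L^{-2})$. If the scheme is minimal, their limits as $n\to\infty$ are at least $c/L$ for some $c>0$.
\item[(ii)] If the scheme is in general position, then for all $n$
\begin{equation}\label{sharp}
S\kappa_n(\D_\varepsilon,F^{-1})\le\frac{4M}{(d-1)L}+O(L^{-2}).
\end{equation}
If it is also minimal and all settings have the same number of outcomes, then
\[
\lim_{n\to\infty}S\kappa_n(\D_\varepsilon,F^{-1})=\frac{4M}{(d-1)L}+O(L^{-2}).
\]
\end{enumerate}
\end{thm}

\begin{rem}
For one rank-one POVM with $d^2$ outcomes in general position, the best possible regularization thus saves about $4d^2/((d-1)\log(1/\varepsilon))$ copies. The estimator that attains this adds, to first order, a small data-dependent pseudocount to each outcome. In this respect it resembles the rules behind hedged likelihood \citep{BK}.
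\end{rem}

\subsection{Pauli Observables}

Let $d=2^q$. For each of the $d^2-1$ nontrivial Pauli strings $P$, take the binary setting $(I\pm\lambda P)/2$, where $\lambda\in(0,1]$ is the visibility. This scheme is minimal. For $q\ge2$ its effects have rank greater than one, even at $\lambda=1$.

\begin{thm}\label{thm:pauli}
For the Pauli scheme with $0<\lambda<1$,
\[
\sup_n\kappa_n(\D,\mathrm{Id})=\lim_{n\to\infty}\kappa_n(\D,\mathrm{Id})=\frac{\pi^2}{d(d-1)\,\lambda^2\artanh^2\lambda}.
\]
For $\lambda=1$ and every $n$, linear inversion is the only estimator with $\MSE(\est)\le J^{-1}$ on $\D_+$.
\end{thm}

\begin{rem}
Here $F(I/d)=\lambda^2d\,\mathrm{Id}$. The constant above equals that of the Gaussian model with this $F$, multiplied by $(\lambda/\artanh\lambda)^2$. As the visibility grows, the answer moves continuously from that of Theorem~\ref{thm:gauss} to zero.
\end{rem}

\section{Examples}\label{sec:examples}

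\subsection{An Overcomplete Two-Qubit Measurement}

\begin{exam}
Example~1 of \citet{Mu} uses a POVM with $36$ pairwise non-proportional rank-one effects in dimension $4$. Since $35>15$, Theorem~\ref{thm:law}(ii) shows that no estimator even matches $J^{-1}$ at all states. The weights $n/(p_m-p_m^2)$ give a nominal MSE matrix that is no larger than $J^{-1}$, so that matrix cannot be matched either.

The same conclusion holds, for a simpler reason, if each of these effects is measured separately as a binary setting. Suppose that $\MSE(\est)\le J^{-1}$ on $\D_+$. Since $J\ge nA_m\otimes A_m/p_m$, we have $\E(\tr(E_m\est)-p_m)^2\le p_m/n$. By continuity this holds on $\D$. The record in which none of the $36$ effects occurs has positive probability at every state, including a state with $p_m=0$. On that record $\tr(E_m\est)=0$ for all $36$ effects, which contradicts $\tr\est=1$.
\end{exam}

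\subsection{Plug-in Weights}

\begin{exam}
Consider the Pauli scheme, and replace $p_m$ by $\widehat p_m$ in the weights of \eqref{crwls}. Let $y$ be the mean of the $\pm1$ outcomes for $P$, and put $\mu=\E y=\lambda\tr(P\rho)$ and $\gamma'=\gamma/(\lambda^2d)$. The resulting estimate of $\mu$ is $y/(1+\gamma'(1-y^2)/n)$. For $|\mu|<1$, Taylor expansion gives its mean-square error as
\[
\frac{1-\mu^2}n+\frac{2\gamma'(1-\mu^2)(3\mu^2-1)+\gamma'^2\mu^2(1-\mu^2)^2}{n^2}+o(n^{-2}).
\]
For $\lambda^2\ge1/3$ and large $n$, every fixed gain $\gamma>0$ therefore makes some prediction worse. By Theorem~\ref{thm:pauli}, a different estimator improves all of them whenever $\lambda<1$.
\end{exam}

\subsection{Singular Effects of Rank Two}

Theorem~\ref{thm:law} is not merely a consequence of outcomes that can have probability zero.

\begin{prop}\label{prop:qutrit}
There is a minimal scheme in dimension $3$, with eight binary settings and all sixteen effects of rank two, for which $\liminf_{n\to\infty}\kappa_n(\D_+,F^{-1})>0$.
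\end{prop}

Each outcome of this scheme is impossible at some state. Yet for large $n$ one estimator is strictly better than linear inversion for all nonzero traceless observables and all states in $\D_+$. Its correction combines a rotation in the coordinates $\eta$ with a small shrinkage. There is no such example in dimension $2$, where singular effects have rank one.

\section{Conclusions}\label{sec:concl}

The matrix improvement obtained from an $\ell_2$ penalty can be enlarged, asymptotically, by exactly $\pi^2$ in Gaussian regression with known weights. For counts from rank-one measurements no estimator attains it at all states, and excluding probabilities below $\varepsilon$ restores a margin of order at most $1/\log(1/\varepsilon)$. Our matching constructions in the count model require a minimal scheme. The exact margins for overcomplete schemes, the leading constant for arbitrary schemes outside general position, and adaptive measurements remain open.

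\appendix
\section*{Appendix A}
\renewcommand{\thesection}{A}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Proposition \ref{prop:riccati}}

In the count model $b$ is a polynomial in $\rho$. In the Gaussian model, a finite MSE at one state makes $b$ smooth everywhere, by the Cauchy--Schwarz inequality. In both cases we may differentiate under the expectation, which gives $\E[\est\,\ip X\ell]=X+\partial_Xb$.

Put $H=\est-\cw$ and $O=JX$. Then $\ip O{\est-\rho}=\ip OH+\ip X\ell$ and $\E\ip X\ell^2=\ip OX=\ip O{J^{-1}O}$. It follows that $\E[\ip OH\ip X\ell]=\ip O{\partial_Xb}$. Hence
\begin{equation}\label{identity}
\big\langle O,(\MSE(\est)-J^{-1})O\big\rangle=2\ip O{\partial_Xb}+\E\ip OH^2 .
\end{equation}
Condition \eqref{margin} says that the left side is at most $-\kappa\ip{FX}{GFX}$ for all $X$. Since $\E H=b$, Jensen's inequality proves (i).

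In (ii) we have $nH=g(\cw)$ and $\ell=J(\cw-\rho)$. Uniformly on $\K$, we have $\|J\|=O(n)$ and $\E\|\cw-\rho\|^3=O(n^{-3/2})$. Taylor's formula gives
\[
n\,\partial_Xb=\E\big[(g(\cw)-g(\rho))\ip X\ell\big]=\partial_Xg+O(n^{-1/2})\|X\|.
\]
Similarly, $\E\ip OH^2=\ip{FX}{g}^2+O(n^{-1/2})\|X\|^2$. Insert these into \eqref{identity}, and use that $FGF$ is uniformly positive definite on $\K$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

Let $\rho_0$ be the centre of the smallest ball. It lies in the convex hull of the points of $\D$ at distance $R$ from it. Otherwise a separating hyperplane would allow us to move the centre and reduce the radius. Thus $\rho_0\in\D$, and $\rho_0$ is a convex combination of finitely many such points.

The map $\xi=G^{1/2}F(\rho-\rho_0)$ is affine and $\D$ is convex. The segments from $\rho_0$ to these points therefore satisfy the assumptions of Lemma~\ref{lem:ball}(ii), and Lemma~\ref{lem:ball}(i) applies with the same $R$. Proposition~\ref{prop:riccati} now gives both claims about $\kappa_n$.

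Consider an affine estimator with margin $\kappa>0$. Lemma~\ref{lem:ball}(ii) supplies an affine function $\beta(s)=\beta_0+\beta_1s$ with $\beta_0\le0$ and $2\beta_1+\beta^2\le-\kappa$ on $[0,R]$. Then $\beta_1<0$, and at $s=R$ we obtain
\[
\kappa\le-2\beta_1-\beta_1^2R^2\le1/R^2 .
\]
Conversely, take the affine function $g=-G^{1/2}\xi/R^2$ and put $u=G^{1/2}FX$. The left side of \eqref{riccati} equals $-2\|u\|^2/R^2+\ip u\xi^2/R^4$, which is at most $-\|u\|^2/R^2$. Proposition~\ref{prop:riccati}(ii) applies without modifying $g$.

For $G=F^{-2}$ the norm is the Hilbert--Schmidt norm, so $\rho_0=I/d$ and $R^2=1-1/d$. The claim about CRWLS is \eqref{ridge}. \qed

\subsection{Proof of Theorem \ref{thm:law}}

The proof rests on the harmonicity of $\log|f|$ for holomorphic $f$, a fact that is also basic to the theory of amoebas \citep{Passare}.

On the sphere, $p_m=c_m|z-z_m|^2/(1+|z|^2)$ with $c_m>0$. Since $\sum_mA_m=0$, the denominator cancels in $\eta$:
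\begin{equation}\label{harmonic}
\eta=\text{const}+\sum_mA_m\log|z-z_m|^2 .
\end{equation}
For the same reason, $\nabla\eta=O(|z|^{-2})$ at infinity.

Apply \eqref{identity} with $X=\partial_j\rho$, so that $O=O_j=n\,\partial_j\eta$. Using $\sum_m\partial_jp_m=0$ and then $\sum_mr_m=0$, we find
\[
\ip{O_j}H=\ip{O_j}{\est-\rho}-\ip{\partial_j\rho}{\ell}
=n\sum_mr_m\,\partial_j\log p_m=n\sum_mr_m\,\partial_j\log|z-z_m|^2 .
\]
The integrand on the left of \eqref{law} therefore equals
\begin{equation}\label{split}
2n\sum_j\ip{\partial_j\eta}{\partial_jb}+4n^2\,\E\Big|\sum_m\frac{r_m}{z-z_m}\Big|^2 .
\end{equation}

The function $b(\rho(z))$ is smooth on the whole sphere, so the first term is absolutely integrable. For each distinct point $\zeta$ among the $z_m$, put $r_\zeta=\sum_{m:z_m=\zeta}r_m$. We have $\Delta\log|z|^2=4\pi\delta_0$ and $\ip{A_m}b=\E r_m$. By \eqref{harmonic} and Green's formula, the integral of the first term is
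\[
-8\pi n\sum_m\ip{A_m}{b(\rho(z_m))}=-8\pi n\sum_\zeta\E_{\rho(\zeta)}\,r_\zeta .
\]
If $r_\zeta=0$ almost surely at $\rho(\zeta)$ for every $\zeta$, this vanishes and \eqref{law} follows. Otherwise, some record with $r_\zeta\ne0$ has probability bounded below near some $\zeta$. The second term of \eqref{split} is then at least a positive multiple of $|z-\zeta|^{-2}$ near $\zeta$, and both sides of \eqref{law} are $+\infty$.

Part (i) follows because $O_j\ne0$. For (ii), an inequality at all full-rank states extends to $\D_+$ by continuity, so it suffices to treat pure states. For $m\ne m'$, the expression
\[
\langle\phi_m|\psi_0\rangle\langle\phi_{m'}|\psi_1\rangle-\langle\phi_{m'}|\psi_0\rangle\langle\phi_m|\psi_1\rangle
\]
is a nonzero polynomial in $(\psi_0,\psi_1)$. We can therefore choose the sphere so that the $z_m$ are distinct. The left side of \eqref{law} is at most zero, so the right side vanishes. Every record has positive probability away from the $z_m$. Thus $\sum_mr_m/(z-z_m)$ vanishes identically for every record, and all $r_m$ are zero.

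The records affinely span a space of dimension $M-S$. They all lie in the image of the trace-one Hermitian matrices, which has dimension $d^2-1$. The scheme is therefore minimal, and $\est$ is linear inversion. \qed

\subsection{Proof of Theorem \ref{thm:log}}

\emph{Upper bounds.} Let $\mathcal C$ be a compact connected Riemann surface with a nonconstant holomorphic map to $\mathbb{CP}^{d-1}$. Represent the map locally by a nonvanishing holomorphic vector $\psi(z)$. Assume that no $l_m=\langle\phi_m|\psi\rangle$ vanishes identically. Each $l_m$ has the same number $k\ge1$ of zeros, counted with multiplicity. Call these zeros \emph{punctures}, and let $w_\zeta$ be the largest order of vanishing of an $l_m$ at the puncture $\zeta$.

We have $p_m=|l_m|^2/|\psi|^2$. Hence $\eta=\sum_mA_m\log|l_m|^2$ is harmonic away from the punctures. All integrals below are independent of the choice of holomorphic coordinates.

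Choose disjoint coordinate discs $|z|\le1$ centred at the punctures. Put $s=w_\zeta\log|z|^{-2}$ in the disc around $\zeta$, and $s=0$ outside the discs. There is $c_0>0$ such that $p_m\ge c_0e^{-s}$ on $\mathcal C$ for all $m$. For $\varepsilon<c_0$ define
\[
T=\log(c_0/\varepsilon),\qquad U=\max(1-s/T,0).
\]
The function $U$ is Lipschitz, and the states on its support belong to $\D_\varepsilon$. In polar coordinates, $\int|\nabla U|^2=4\pi\sum_\zeta w_\zeta/T$.

Let an estimator have margin $\kappa$ on $\D_\varepsilon$, and let $g=nb$. Take $X=\partial_j\rho$ in \eqref{riccati}, sum over $j$, multiply by $U^2$ and integrate. Since $\eta$ is harmonic near the support of $U$, integration by parts gives
\begin{align}
\kappa\int U^2\sum_j\ip{\partial_j\eta}{G\,\partial_j\eta}
&\le\int\sum_j\Big(4U\,\partial_jU\,\ip{\partial_j\eta}g-U^2\ip{\partial_j\eta}g^2\Big)\nonumber\\
&\le4\int|\nabla U|^2=\frac{16\pi}T\sum_\zeta w_\zeta .\label{capacity}
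\end{align}

For $G=F^{-1}$, the sum on the left is $\sum_m|\nabla p_m|^2/p_m$. Put $\omega=\Delta\log|\psi|^2$, a smooth density on $\mathcal C$. Away from the punctures $\Delta\log p_m=-\omega$, that is, $\Delta p_m=|\nabla p_m|^2/p_m-p_m\omega$. Summing over $m$ and using $\sum_mp_m=S$, we obtain
\[
\sum_m\frac{|\nabla p_m|^2}{p_m}=S\omega ,
\]
a form of the identity of \citet{GM}. The distribution $\Delta\log p_1$ has total mass zero, and its point masses add up to $4\pi k$. Hence $\int\omega=4\pi k$. Since $1-U^2\le2s/T$ and $s$ is integrable, $\int U^2\omega=4\pi k-O(1/T)$. Now \eqref{capacity} yields
\begin{equation}\label{curvebound}
S\kappa\le\frac{4\sum_\zeta w_\zeta}{kL}+O(L^{-2}).
\end{equation}

On the Bloch sphere of Theorem~\ref{thm:law} we have $k=1$ and $\sum_\zeta w_\zeta\le M$. This gives the bound for $F^{-1}$ in (i). For $G=F^{-2}$, the sum on the left of \eqref{capacity} on this sphere is $\sum_j\|\partial_j\rho\|^2=4/(1+|z|^2)^2$. Its integral is $4\pi$, which gives the other bound in (i). On the surface of Lemma~\ref{lem:curve} we have $(d-1)\sum_\zeta w_\zeta=Mk$, and \eqref{curvebound} becomes \eqref{sharp}.

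\emph{Lower bounds.} Let the scheme be minimal. Let $\nu_m$ be the reciprocal of the number of outcomes in the setting that contains $m$. By minimality there is a trace-one Hermitian matrix $\rho_*$ with $\tr(E_m\rho_*)=\nu_m$ for all $m$. Near $\D_\varepsilon$, define
\[
\Psi=\sum_m\nu_m\log\frac1{p_m},\qquad
v=1+\max_{\D_\varepsilon}\Psi-\Psi,\qquad
g=-\frac{2(\rho-\rho_*)}v .
\]
Since $\sum_mA_m=0$,
\[
\partial_X\Psi=\sum_m\frac{(p_m-\nu_m)\ip{A_m}X}{p_m}=\ip{\rho-\rho_*}{FX}.
\]
Thus $\partial_Xg=-2X/v-2(\rho-\rho_*)\ip{\rho-\rho_*}{FX}/v^2$. The quadratic terms on the left of \eqref{riccati} cancel, leaving
\[
2\ip{FX}{\partial_Xg}+\ip{FX}g^2=-\frac4v\ip X{FX}.
\]
As $\Psi\ge0$, Proposition~\ref{prop:riccati} gives
\[
\lim_{n\to\infty}\kappa_n(\D_\varepsilon,F^{-1})\ge\frac4{1+\max_{\D_\varepsilon}\Psi}.
\]

On $\D_\varepsilon$ we always have $\Psi\le SL$. Also $F\ge\sum_mA_m\otimes A_m\ge c_1>0$, so $F^{-1}\ge c_1F^{-2}$. This proves the lower bounds in (i).

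In general position, the sum of any $d$ effects is positive definite. Hence there is $c_2>0$ such that, at every state, at most $d-1$ of the $p_m$ are below $c_2$. If the settings have equal size, then $\nu_m=S/M$, so $\max_{\D_\varepsilon}\Psi\le(d-1)SL/M+O(1)$. The resulting lower bound matches \eqref{sharp}. \qed

\subsection{Proof of Theorem \ref{thm:pauli}}

Put $x_P=\tr(P\rho)$. Then $\eta=\lambda\sum_PP\artanh(\lambda x_P)$ and $\eta(I/d)=0$. Let $\lambda<1$. By convexity, $|\artanh(\lambda x)|\le|x|\artanh\lambda$ for $|x|\le1$. Since $\sum_Px_P^2\le d-1$,
\[
\|\eta\|^2\le d(d-1)\,\lambda^2\artanh^2\lambda=:R^2 .
\]
Let $|i\rangle$, $1\le i\le d$, be a product of eigenbases of single-qubit Pauli matrices, and put $\alpha_i=|i\rangle\langle i|-I/d$. At the state $I/d+t\alpha_i$, each $x_P$ is $0$ or $\pm t$. Hence
\[
\eta(I/d+t\alpha_i)=\lambda d\,\artanh(\lambda t)\,\alpha_i,\qquad0\le t\le1 .
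\]
These images are straight segments of length $R$, and their directions $u_i=\alpha_i/\|\alpha_i\|$ sum to zero. Lemma~\ref{lem:ball} and Proposition~\ref{prop:riccati} give the first claim.

For $\lambda=1$ and $0\le t<1$, the images are half-lines. Parametrize them by arc length $s$ and put $\beta_i=n\ip{u_i}b$. If $\MSE(\est)\le J^{-1}$, then \eqref{identity} gives
\[
2\beta_i'+\beta_i^2\le2\beta_i'+n^2\,\E\ip{u_i}H^2\le0\qquad\text{on }[0,\infty).
\]
If $\beta_i$ were negative somewhere, it would stay negative and satisfy $(1/\beta_i)'\ge1/2$ from then on, which is impossible. So each $\beta_i$ is nonnegative and nonincreasing. As $\sum_i\beta_i(0)=0$, all $\beta_i$ vanish identically. Hence $\ip{u_i}H=0$ for every record. The $u_i$ from all such product bases span $\mathcal L_0$, so $H=0$. \qed

\subsection{Proof of Proposition \ref{prop:qutrit}}

\emph{The scheme.} The matrices
\[
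Q=\begin{pmatrix}1&0&0\\0&0&0\\0&0&-1\end{pmatrix},\qquad
Q'=\frac15\begin{pmatrix}4&0&0\\0&-3&4\\0&4&3\end{pmatrix}
\]
have simple extreme eigenvalues $\pm1$. At the eigenvectors of $Q$ for $+1$ and $-1$, the expectations of $Q'$ are $4/5$ and $3/5$. At the eigenvectors of $Q'$ for $+1$ and $-1$, the expectations of $Q$ are $-4/5$ and $-1/5$.

Take four copies of this pair. Perturb them slightly so that their traceless parts are linearly independent, and then shift and rescale each to restore the extreme eigenvalues $\pm1$. Call the results $Q_1,\dots,Q_8$. The settings $(I\pm Q_i)/2$ form a minimal scheme with effects of rank two.

The numbers $x_i=\tr(Q_i\rho)$ are affine coordinates for the state. In these coordinates, linear inversion is the vector $\widehat x$ of sample means. Its covariance is $V/n$, where $V=\diag(V_i)$ and $V_i=1-x_i^2$. By compactness there is $x_0\in(0,1)$ such that, on $\D$ and for each pair $(i,j)=(1,2),(3,4),(5,6),(7,8)$,
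\begin{equation}\label{signs}
|x_i|\ge x_0\ \Rightarrow\ x_i\big(x_j-\tfrac7{10}\big)>0,\qquad
|x_j|\ge x_0\ \Rightarrow\ x_j\big(-\tfrac12-x_i\big)>0 .
\end{equation}

\emph{The correction.} Choose a smooth even function $\chi$ on $[-1,1]$ that equals $1$ on $[-x_0,x_0]$, is nonincreasing on $[0,1]$, and equals $1-x^2$ near $\pm1$. Then $\tau(x)=\int_0^x\chi(y)(1-y^2)^{-1}dy$ is smooth on $[-1,1]$, with $\tau'>0$. For each pair put
\[
f_i=\tau(x_j)-\tau(\tfrac7{10})-\delta\tau(x_i),\qquad
f_j=\tau(-\tfrac12)-\tau(x_i)-\delta\tau(x_j).
\]
Let $g_i=\chi(x_i)f_i$ for $1\le i\le8$. By \eqref{signs} we can fix $\delta>0$ so small that, for all eight indices, $x_if_i>0$ at every state with $|x_i|\ge x_0$.

Let $Dg$ be the Jacobian matrix. The off-diagonal entries of $(Dg)V$ within a pair are $\chi(x_i)\chi(x_j)$ and its negative. All other off-diagonal entries vanish. The $i$th diagonal entry is
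\[
V_i\big[\chi'(x_i)f_i-\delta\chi(x_i)\tau'(x_i)\big].
\]
On $\D$, both terms in the bracket are nonpositive. The second is negative for $|x_i|<1$, and the first is negative for $|x_i|=1$. By compactness, $(Dg)V+V(Dg)^\top\le-2cV$ on $\D$ for some $c>0$.

\emph{The error.} For $t>0$, the estimator $\widehat x+t\,g(\widehat x)/n$ has MSE matrix
\[
\frac Vn+\frac t{n^2}\big((D\bar g)V+V(D\bar g)^\top\big)+\frac{t^2}{n^2}\,\E\big[g(\widehat x)g(\widehat x)^\top\big],\qquad\bar g(x)=\E g(\widehat x).
\]
Here we used that the score for $x_i$ is $n(\widehat x_i-x_i)/V_i$.

Each $\bar g_i$ is the Bernstein polynomial of a smooth function on a square. Such polynomials converge uniformly together with their partial derivatives \citep{Kingsley}. Moreover, $\bar g_i-g_i$ vanishes at $x_i=\pm1$. Convergence of the second derivatives therefore gives $\partial(\bar g_i-g_i)/\partial x_j=o(1)V_i$ for $j\ne i$, uniformly in $x$. The matrix $(D\bar g-Dg)V$ thus has diagonal entries $o(1)V_i$ and off-diagonal entries $o(1)V_iV_j$. Its symmetric part is at most $o(1)V$.

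Finally, $g_i(\widehat x)^2\le C(1-\widehat x_i^2)$ for a constant $C$, and $\E(1-\widehat x_i^2)\le V_i$. Hence $\E[gg^\top]\le8CV$. For $t=c/(16C)$ and all large $n$, the MSE matrix is at most $V/n-ctV/n^2$ on $\D$. This is \eqref{margin} with $G=F^{-1}$ and $\kappa=ct$. \qed

\section*{Appendix B}
\renewcommand{\thelem}{B\arabic{lem}}

The first lemma solves \eqref{riccati} for a constant shape. The radial cosine behind part (i) is known as the principal eigenfunction, on a ball, of the operator that takes the largest eigenvalue of the Hessian \citep{BGI}.

\begin{lem}\label{lem:ball}
Let $G$ be constant, let $\rho_0\in\K$, and put $\xi(\rho)=G^{1/2}(\eta(\rho)-\eta(\rho_0))$.
\begin{enumerate}
\item[(i)] If $\|\xi\|\le R$ on $\K$, then \eqref{riccati} has a solution for every $0<\kappa<\pi^2/R^2$.
\item[(ii)] Let $u_i$ be finitely many unit vectors whose convex hull contains $0$. Let $\rho_i:[0,R]\to\K$ be smooth curves with $\rho_i(0)=\rho_0$ and $\xi(\rho_i(s))=su_i$. If $g$ solves \eqref{riccati}, then for some $i$ the function $\beta(s)=\ip{G^{-1/2}u_i}{g(\rho_i(s))}$ satisfies $\beta(0)\le0$ and $2\beta'+\beta^2\le-\kappa$. Moreover, $\kappa<\pi^2/R^2$.
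\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $f(r)=\sqrt\kappa\tan(\sqrt\kappa\,r/2)$ and $h(x)=-f(\|x\|)x/\|x\|$. The field $h$ is smooth for $\|x\|<\pi/\sqrt\kappa$. With $g=G^{1/2}h(\xi)$ and $u=G^{1/2}FX$, inequality \eqref{riccati} reads
\[
\ip u{(2Dh+h\otimes h)u}\le-\kappa\|u\|^2 .
\]
The operator on the left is symmetric. Its radial eigenvalue is $-2f'+f^2=-\kappa$, and its other eigenvalues equal $-2f(r)/r\le-\kappa$.

(ii) A convex combination of the numbers $\ip{G^{-1/2}u_i}{g(\rho_0)}$ vanishes, so one of them is nonpositive. For that $i$, take $X=\rho_i'(s)$. Then $FX=G^{-1/2}u_i$, and \eqref{riccati} becomes $2\beta'+\beta^2\le-\kappa$. If $\kappa>0$, it follows that
\[
\frac d{ds}\arctan\frac{\beta}{\sqrt\kappa}\le-\frac{\sqrt\kappa}2 .
\]
The arctangent starts at a nonpositive value and stays above $-\pi/2$. Hence $\sqrt\kappa R<\pi$.
\end{proof}

The second lemma finds a curve of pure states on which outcome probabilities vanish only in groups of $d-1$. It is cut out by linear equations in the reciprocals of the amplitudes, so it comes from a reciprocal linear space of the kind studied by \citet{PS}.

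\begin{lem}\label{lem:curve}
For a rank-one scheme in general position, there is a nonconstant holomorphic map from a compact connected Riemann surface to $\mathbb{CP}^{d-1}$ with the following properties. No $l_m=\langle\phi_m|\psi\rangle$ vanishes identically. Wherever one of the $l_m$ vanishes, exactly $d-1$ of them vanish, all to the same order.
\end{lem}

\begin{proof}
For $d=2$, take the identity map of $\mathbb{CP}^1$. For $d\ge3$, fix $\psi_*$ with $l_m(\psi_*)\ne0$ for all $m$. Choose $a_1,\dots,a_M\in\mathbb C^{d-2}$ such that $\sum_ma_m/l_m(\psi_*)=0$ and any $d-2$ of the $a_m$ are linearly independent. A generic solution of the linear constraint has this property, because the constraint leaves any $d-2$ of the vectors free.

On the set where all $l_m$ are nonzero, the condition
\[
\sum_m\frac{a_m}{l_m(\psi)}=0
\]
imposes $d-2$ homogeneous equations on a variety of dimension $d-1$. The solution set contains $\psi_*$. It therefore has dimension at least one and contains an irreducible algebraic curve. Take the normalization of the projective closure of this curve.

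Consider a point at which some $l_m$ vanishes. Let $z$ be a local coordinate centred there, and let $w$ be the largest order of vanishing. Multiply the displayed equation by $z^w$ and let $z\to0$. This gives a nontrivial linear relation among those $a_m$ for which $l_m$ has order $w$. There are thus at least $d-1$ such indices. By general position, at most $d-1$ of the $l_m$ can vanish at one point.
\end{proof}

\end{document}
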